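# Sharp Stability of Entropic Optimal Transport and Minimax Rates in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two groups of nodes of a latent space random graph are compared by entropic Optimal Transport (OT), the cost matrix has to be estimated. Keriven controlled the resulting error by a stability theorem with constants exponential in $\bar c/\epsilon$, where $\bar c$ is the range of the cost and $\epsilon$ the regularization. We prove a version of this theorem with optimal constants. The best Lipschitz constant of the OT value in the mean-square norm is exactly $\cosh(\bar c/2\epsilon)$, in place of $e^{2\bar c/\epsilon}$. The divergence between optimal plans is bounded by the square of the perturbation, in place of its square root. For low-dimensional costs, a constrained variant has constants polynomial in $1/\epsilon$. We then find, up to logarithms, the minimax rates for the value and the plan in random graphs with positive semidefinite kernels, jointly in the degree and in $\epsilon$. The upper bounds rest on a new fourth-moment estimation result for the kernel matrix.

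## 1 Introduction

In a latent space random graph, each node carries a hidden variable, and a kernel evaluated at two such variables gives the probability of an edge. Keriven [1] proposed to compare two weighted groups of nodes through the entropic OT problem [2, 3] between their hidden variables. The cost matrix $C$ of this problem is not observed, so it is replaced by an estimate $\hat C$ computed from the edges. Such estimates are typically accurate on average but not entry by entry. One therefore needs to know how entropic OT reacts to a perturbation that is small only on average.

The main theorem of [1] gives a first answer. Suppose that both costs take values in an interval of length $\bar c$, and put $\kappa=e^{\bar c/\epsilon}$. For uniform weights and a root mean square error $\delta$ on the cost, it bounds the error on the value by $\kappa^2\delta$. It bounds the Kullback–Leibler (KL) divergence between the plans by $\kappa^2\delta/\epsilon+\kappa^4\sqrt{\delta/\epsilon}$. We determine how far these bounds can be lowered, and how much of the exponential factor is inherent to the statistical problem.

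**Outline.** Sec. 2 recalls the setting. In Sec. 3 we replace the two bounds above by $\cosh(\bar c/2\epsilon)\,\delta\le\sqrt\kappa\,\delta$ and $\kappa^2\delta^2/(2\epsilon^2)$. We add bounds in the operator, $L^4$ and Hellinger distances, and show that the constants are optimal. We also remove the exponential when the true cost has small covering numbers. Sec. 4 treats graphs with positive semidefinite kernels and degree parameter $d=\rho_NN$, with the following results.

| | Error on the value | KL error on the plan |
|---|---|---|
| Spectral (USVT) estimator, bounds of [1] | $(\kappa^8/d)^{1/4}$ | $\epsilon^{-1/2}\kappa^4d^{-1/8}$ |
| Same estimator, Cor. 1 | $(\kappa^2/d)^{1/4}$ | $\epsilon^{-2}\kappa^2d^{-1/2}$ |
| Minimax rate for $d\ge256\kappa$, up to logarithms, Thm. 4 | $(\kappa/d)^{1/4}$ | $\epsilon^{-2}(\kappa/d)^{1/2}$ |

We also show that $\bar c/\log d$ is asymptotically the smallest regularization at which the value can be estimated consistently. The estimator behind the last row is not computationally efficient.

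**Related work.** Two results on perturbations of the cost are closest to ours, besides [1].

- Eckstein and Nutz [4, Prop. 3.12] bound the symmetrized KL divergence by $(2\kappa^2)^{2/(q+1)}(\|C-\hat C\|_{L^q}/\epsilon)^{2q/(q+1)}$. This is quadratic only for $q=\infty$.
- Duan, Lyu and Powell [5, Thm. 2.1] show that, for Gibbs kernels of unit mass and costs at most $c_{\max}$, the plan is Lipschitz in the Hellinger distance with constant $e^{3c_{\max}/2\epsilon}$. See also [6, Prop. 6.3]. Thm. 1 lowers this constant to $e^{c_{\max}/\epsilon}$.

Stromme [7] controls the density of the entropic plan by a covering number at scale $\epsilon$. Thm. 2 uses this idea, with an explicit constant at every scale. The statistical literature on entropic OT, for instance [7, 8, 9], mostly considers a known cost and sampled marginals. Here the marginals are known and the cost is not.

Kernel matrices of random graphs are usually estimated in the Frobenius norm [10, 11, 12]. The optimal dependence on $\epsilon$ leads us to the entrywise $L^4$ norm. Our proof for that norm combines the chain-rule argument of Yang and Barron [13] with hyperplane rounding [14]. The lower bounds use moment matching [15, 16], Assouad's method, and the second moment method for planted partitions [17].

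**Notations.** For probability vectors $\alpha\in\mathbb R^n$, $\beta\in\mathbb R^m$ and $X\in\mathbb R^{n\times m}$, we write
$$\|X\|_q=\Big(\sum_{ij}\alpha_i\beta_j|X_{ij}|^q\Big)^{1/q},\qquad \|X\|_{\rm op}=\big\|(\sqrt{\alpha_i}X_{ij}\sqrt{\beta_j})_{ij}\big\|.$$
Here $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For uniform weights, $\|X\|_2=\|\alpha\|\|\beta\|\|X\|_F$ and $\|X\|_{\rm op}=\|\alpha\|\|\beta\|\|X\|$, which are the quantities used in [1]. Scalar functions, including powers, act entrywise on matrices, and $\langle X,Y\rangle=\sum_{ij}X_{ij}Y_{ij}$. A matrix is *additive* if it has the form $(f_i+g_j)_{ij}$. We write $x_\pm=\max(\pm x,0)$, and TV for the total variation distance.

## 2 Background

Points of zero weight play no role in the transport problem and are discarded. Let $\Pi$ be the set of couplings of $\alpha$ and $\beta$. The *density* of $Q\in\Pi$ is the matrix $(Q_{ij}/\alpha_i\beta_j)_{ij}$. For a real matrix $C$ and $\epsilon\ge0$, set
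$$\mathcal W^C_\epsilon=\min_{Q\in\Pi}F_C(Q),\qquad F_C(Q)=\langle Q,C\rangle+\epsilon\,\mathrm{KL}(Q|\alpha\otimes\beta).$$
For $\epsilon>0$ there is a unique minimizer $P^C$. It is the only coupling with a density of the form
$$p_{ij}=u_iK_{ij}v_j,\qquad K=e^{-C/\epsilon},\quad u,v>0,$$
see [3]. Taking logarithms gives Csiszár's identity [18]:
$$F_C(Q)=\mathcal W^C_\epsilon+\epsilon\,\mathrm{KL}(Q|P^C)\qquad\text{for all }Q\in\Pi.\tag{1}$$
For a second cost $\hat C$, we write $\hat K,\hat p$ for the corresponding objects and $\Delta=\hat C-C$. Applying (1) to $\hat C$ and $Q=P^C$ gives
$$\epsilon\,\mathrm{KL}(P^C|P^{\hat C})=\mathcal W^C_\epsilon+\langle P^C,\Delta\rangle-\mathcal W^{\hat C}_\epsilon.\tag{2}$$
Adding the same identity with the costs exchanged, we get
$$\epsilon\,\mathrm{KL}(P^C|P^{\hat C})\le\langle P^C-P^{\hat C},\Delta\rangle.\tag{3}$$

We use the non-local random graph model of [1]. There are $N=n+m$ nodes, of which the first $n$ form one group and the last $m$ the other. Edges are independent, with
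$$A_{ij}\sim\mathrm{Bernoulli}(\rho W_{ij}),\qquad i<j.$$
The sparsity factor $\rho=\rho_N\in(0,1]$ is known, and $d=\rho N$. The matrix $W$ lists the values of a positive semidefinite kernel at the latent variables. The kernel takes values in $[0,1]$ and is otherwise unknown. Thus $W$ ranges over the convex set $\mathcal G$ of positive semidefinite $N\times N$ matrices with entries in $[0,1]$. The cost is
$$C=f(U),\qquad U=W_{1:n,\,n+1:N},$$
for a given Lipschitz function $f:[0,1]\to[c_{\min},c_{\max}]$.

## 3 Stability of Regularized OT

### 3.1 Optimal constants

For real numbers $c_{\min}<c_{\max}$ and $\epsilon>0$, let
$$\bar c=c_{\max}-c_{\min},\qquad\kappa=e^{\bar c/\epsilon},\qquad\Lambda=\cosh\Big(\frac{\bar c}{2\epsilon}\Big)\le\sqrt\kappa.$$
Our main result needs only the hypothesis of [1, Thm. 1].

**Theorem 1.** *Let $\epsilon>0$ and $c_{\min}\le C_{ij},\hat C_{ij}\le c_{\max}$ for all $i,j$. For all weights $\alpha,\beta$, the values satisfy*
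$$|\mathcal W^C_\epsilon-\mathcal W^{\hat C}_\epsilon|\le\epsilon\log\big(1+e^{c_{\max}/\epsilon}\|K-\hat K\|_{\rm op}\big),\tag{4}$$
$$|\mathcal W^C_\epsilon-\mathcal W^{\hat C}_\epsilon|\le\min\big\{\Lambda\|\Delta\|_2,\ \sqrt\Lambda\,\|\Delta\|_4\big\},\tag{5}$$
*and the plans satisfy*
$$\mathrm{KL}(P^C|P^{\hat C})\le\frac1{2\epsilon^2}\min\big\{\kappa^2\|\Delta\|_2^2,\ \Lambda\|\Delta\|_4^2\big\},\tag{6}$$
$$\big\|\sqrt p-\sqrt{\hat p}\big\|_2\le e^{c_{\max}/\epsilon}\max\{\|K\|_1,\|\hat K\|_1\}^{1/2}\,\big\|\sqrt K-\sqrt{\hat K}\big\|_2.\tag{7}$$

For uniform weights, (4) gains at least a factor $\kappa$ over the spectral bound of [1], and (5) gains at least $\kappa^{3/2}$ over its Frobenius version. The next statement, proved in App. A.1, shows that the constants cannot be lowered further.

**Proposition 1.** *Fix any $c_{\min}<c_{\max}$ and $\epsilon>0$. Equality holds in (4) when $C\equiv c_{\max}$ and $\hat C$ is constant. Among constants independent of $n,m,\alpha,\beta$, the constant $\Lambda$ in (5), both constants in (6), and the constant in (7) are the smallest possible. The constant $\sqrt\Lambda$ in (5) is optimal within a factor $2$.*

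*Proof of Theorem 1.* Put $a=e^{-c_{\max}/\epsilon}$ and $b=e^{-c_{\min}/\epsilon}$, so that $a\le K_{ij}\le b$. The argument in [1] bounds the scalings $u,v$ uniformly. The following lemma shows that their mean squares obey a much better bound.

**Lemma 1.** *Let $\sigma=(\sum_i\alpha_iu_i^2)^{1/2}(\sum_j\beta_jv_j^2)^{1/2}$. Then*
$$\sigma\le1/a,\qquad\|p\|_2\le\Lambda,\qquad u_iv_j\le\|K\|_1/a^2,\qquad p_{ij}\le\kappa^2.$$

*Proof.* Write $P=P^C$, $\bar u=\sum_i\alpha_iu_i$ and $\bar v=\sum_j\beta_jv_j$. The constraint $u_i\sum_j\beta_jK_{ij}v_j=1$ gives $u_i\le1/(a\bar v)$, and likewise $v_j\le1/(a\bar u)$. Hence
$$\sigma^2\le\frac{\bar u}{a\bar v}\cdot\frac{\bar v}{a\bar u}=a^{-2}.$$

As in the classical proof of the Kantorovich inequality, we have $K_{ij}^2\le(a+b)K_{ij}-ab$. Multiply by $\alpha_i\beta_ju_i^2v_j^2$ and sum. Since $P$ has marginals $\alpha,\beta$, Cauchy–Schwarz gives $\sum_{ij}P_{ij}u_iv_j\le\sigma$. Therefore
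$$\|p\|_2^2\le(a+b)\sum_{ij}P_{ij}u_iv_j-ab\sigma^2\le(a+b)\sigma-ab\sigma^2\le\frac{(a+b)^2}{4ab}=\Lambda^2.$$

Finally, two applications of Jensen's inequality give
$$\log(\bar u\bar v)\ge\sum_{ij}P_{ij}\log(u_iv_j)\ge-\log\sum_{ij}\frac{P_{ij}}{u_iv_j}=-\log\|K\|_1.$$
So $u_iv_j\le1/(a^2\bar u\bar v)\le\|K\|_1/a^2$, and $p_{ij}\le b^2/a^2=\kappa^2$. ∎

*The value.* We use (1), and then enlarge $\Pi$ to all probability matrices:
$$\mathcal W^{\hat C}_\epsilon-\mathcal W^C_\epsilon=\min_{Q\in\Pi}\big\{\langle Q,\Delta\rangle+\epsilon\,\mathrm{KL}(Q|P^C)\big\}\ge-\epsilon\log\langle P^C,e^{-\Delta/\epsilon}\rangle.$$
Moreover,
$$\langle P^C,e^{-\Delta/\epsilon}\rangle=1+\sum_{ij}\alpha_i\beta_ju_i(\hat K-K)_{ij}v_j\le1+\sigma\|K-\hat K\|_{\rm op}.\tag{8}$$
Lemma 1 and the symmetry between $C$ and $\hat C$ prove (4).

By (2), $\mathcal W^{\hat C}_\epsilon-\mathcal W^C_\epsilon\le\langle P^C,\Delta\rangle$. The right side is at most $\|p\|_2\|\Delta\|_2$. It is also at most $\langle P^C,\Delta^2\rangle^{1/2}\le\|p\|_2^{1/2}\|\Delta\|_4$. Lemma 1 and symmetry prove (5).

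*The plan.* We use the following differentiation formula, which is standard (see e.g. [19]).

**Lemma 2.** *Let $C_t$ be a smooth path of costs, with optimal plans $P_t$ and densities $p_t$. Then $p_t$ is smooth in $t$, and $-\epsilon\,\partial_t\log p_t$ is the orthogonal projection in $L^2(P_t)$ of $\partial_tC_t$ onto the orthogonal complement of the additive matrices.*

*Proof.* The minimizer lies in the relative interior of $\Pi$, where the objective has a positive definite Hessian. The implicit function theorem gives smoothness. The matrix $C_t+\epsilon\log p_t$ is additive, so its derivative is additive too. Differentiating the marginal constraints shows that $\partial_t\log p_t$ is orthogonal in $L^2(P_t)$ to every additive matrix. ∎

Take $C_t=C+t\Delta$ and $\varphi(t)=\mathcal W_\epsilon^{C_t}$, so that $\varphi'(t)=\langle P_t,\Delta\rangle$. Let $\Delta_t^\perp$ be the projection of $\Delta$ in Lemma 2. Then $\varphi''(t)=-\epsilon^{-1}\langle P_t,(\Delta_t^\perp)^2\rangle$. By (2) and Taylor's formula,
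$$\mathrm{KL}(P^C|P^{\hat C})=\frac1{\epsilon^2}\int_0^1(1-t)\langle P_t,(\Delta_t^\perp)^2\rangle\,dt\le\frac1{2\epsilon^2}\max_{0\le t\le1}\langle P_t,\Delta^2\rangle.\tag{9}$$
Each $C_t$ has entries in $[c_{\min},c_{\max}]$. Hence $p_t\le\kappa^2$ entrywise and $\|p_t\|_2\le\Lambda$, which gives (6).

For (7), take instead the path defined by $\sqrt{K_t}=(1-t)\sqrt K+t\sqrt{\hat K}$. It satisfies $K_t\ge a$ entrywise and $\|K_t\|_1\le\max\{\|K\|_1,\|\hat K\|_1\}$. Lemma 2 and then Lemma 1 give
$$\|\partial_t\sqrt{p_t}\|_2^2=\tfrac14\langle P_t,(\partial_t\log p_t)^2\rangle\le\tfrac14\langle P_t,(\partial_t\log K_t)^2\rangle\le\frac{\|K_t\|_1}{a^2}\big\|\sqrt K-\sqrt{\hat K}\big\|_2^2.$$
We take square roots and integrate over $t$. ∎

**Remark.** For non-uniform weights our norms differ from those of [1], but the same proof also improves the bounds stated there. Using $u_iv_j\le b/a^2$ in (8) gives
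$$|\mathcal W^C_\epsilon-\mathcal W^{\hat C}_\epsilon|\le\epsilon\log\big(1+e^{(2c_{\max}-c_{\min})/\epsilon}\|\alpha\|\|\beta\|\|K-\hat K\|\big).$$
Using $|p_{ij}-\hat p_{ij}|\le\kappa^2$ in (3) gives $\mathrm{KL}(P^C|P^{\hat C})\le\epsilon^{-1}\kappa^2\|\alpha\|\|\beta\|\|\Delta\|_F$. This is the plan bound of [1] with its square-root term deleted.

### 3.2 Polynomial constants for low-dimensional costs

By Prop. 1, avoiding the exponential requires some structure. The true cost often has structure that its estimate lacks, so we impose it through a convex constraint on the plan. For $L\ge1$, let $\Pi_L$ be the set of couplings whose density has $\|\cdot\|_2$-norm at most $L$. Define $\mathcal W^{\hat C}_{\epsilon,L}=\min_{\Pi_L}F_{\hat C}$, and let $\hat P_L$ be a minimizer.

**Theorem 2.** *Suppose that the rows of $C$ are covered by $M$ balls of radius $r$ in the supremum norm. Let $\hat C$ be any real matrix.*

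*(i) If $\epsilon>0$ and $L\ge\sqrt M\cosh(r/\epsilon)$, then*
$$|\mathcal W^{\hat C}_{\epsilon,L}-\mathcal W^C_\epsilon|\le L\|\Delta\|_2,\qquad\mathrm{KL}(\hat P_L|P^C)\le2L\|\Delta\|_2/\epsilon.$$

*(ii) If $\epsilon\ge0$ and $L\ge\sqrt M$, then $|\mathcal W^{\hat C}_{\epsilon,L}-\mathcal W^C_\epsilon|\le2r+L\|\Delta\|_2$.*

Say that $C$ *has dimension $k$* if one can take $M\le Rr^{-k}$ for all $r\in(0,1]$, with a fixed $R$. This holds for a Lipschitz cost when the first group lies in a bounded subset of $\mathbb R^k$. Choosing $r=\epsilon\le1$ in (i) gives the constant $L=2\sqrt R\,\epsilon^{-k/2}$. If $\|\Delta\|_2\le\delta\le1$, choosing $r=\delta^{2/(k+2)}$ in (ii) gives an error $O(\delta^{2/(k+2)})$, uniformly in $\epsilon\ge0$.

The exponent $2/(k+2)$ is optimal. Take $n=m$, uniform weights and $r=n^{-1/k}$. The costs $r(11^\top-I)$ and $r11^\top$ both have dimension $k$ with $R=1$. They are at distance $r^{1+k/2}$, while their unregularized values differ by $r$.

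*Proof of Theorem 2.* By Cauchy–Schwarz, $|F_{\hat C}-F_C|\le L\|\Delta\|_2$ on $\Pi_L$. Hence $|\mathcal W^{\hat C}_{\epsilon,L}-\mathcal W^C_{\epsilon,L}|\le L\|\Delta\|_2$.

Partition the rows into at most $M$ sets $S$, with centers $c^S$ such that $|C_{ij}-c^S_j|\le r$ for $i\in S$. Let $P$ be optimal for $C$ and let $a_S=\sum_{i\in S}\alpha_i$. Let $P^S$ be the restriction of $P/a_S$ to the rows in $S$, with marginals $\alpha^S,\beta^S$. Note that $a_S\alpha^S_i=\alpha_i$ and $a_S\beta_j^S\le\beta_j$.

(i) The matrix $P^S$ is a diagonal scaling of $(e^{-(C_{ij}-c_j^S)/\epsilon})_{i\in S,j}$. It is therefore the optimal plan between its marginals for a cost with values in $[-r,r]$. By Lemma 1,
$$\|p\|_2^2=\sum_S\sum_{i\in S,j}\frac{a_S(P^S_{ij})^2}{\alpha_i^S\beta_j}\le\sum_S\sum_{i\in S,j}\frac{(P^S_{ij})^2}{\alpha_i^S\beta_j^S}\le M\cosh^2(r/\epsilon).$$
So $P\in\Pi_L$ and $\mathcal W^C_{\epsilon,L}=\mathcal W^C_\epsilon$. By (1), $\epsilon\,\mathrm{KL}(\hat P_L|P)=F_C(\hat P_L)-F_C(P)\le2L\|\Delta\|_2$.

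(ii) We use a one-sided form of the block approximation of [20]: put $Q_{ij}=\alpha_i\beta_j^S$ for $i\in S$. This is a coupling, and its density has squared norm $\sum_{S,j}a_S(\beta_j^S)^2/\beta_j\le M$. On each $S$ it has the same column sums as $P$, so $\langle Q-P,C\rangle\le2r$. By Jensen's inequality, $\mathrm{KL}(Q|\alpha\otimes\beta)\le\mathrm{KL}(P|\alpha\otimes\beta)$. Thus $0\le\mathcal W^C_{\epsilon,L}-\mathcal W^C_\epsilon\le2r$. ∎

## 4 Non-local kernels

We return to the graph model of Sec. 2. We take $n=m=N/2$, which is needed only for the lower bounds. The weights are *balanced*, meaning that $\alpha_i,\beta_j\le B/N$ for a fixed $B\ge4$. Constants hidden in $\lesssim$ may depend on $B$ and $f$, but never on $N$, $\rho$ or $\epsilon$. If $\hat U$ has entries in $[0,1]$ and $\hat C=f(\hat U)$, then
$$\|\Delta\|_q^q\lesssim N^{-2}\sum_{ij}|\hat U_{ij}-U_{ij}|^q,\qquad q\in\{2,4\}.\tag{10}$$

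### 4.1 USVT estimator

Let $\hat W$ be the Universal Singular Value Thresholding estimator [10], with entries clipped to $[0,1]$, and let $\hat C$ be the associated cost. Assume $d\gtrsim\log N$ and fix $\tau>0$. It is shown in [1, Sec. 5.1] that, for a suitable threshold,
$$\|\hat W-W\|_F\le c_\tau Nd^{-1/4}$$
with probability at least $1-N^{-\tau}$. On this event $\|\Delta\|_2\lesssim d^{-1/4}$. We apply (5), (6) and Thm. 2, as well as (3) with $\|p-\hat p\|_2\le2\Lambda$.

**Corollary 1.** *On this event, for all $\epsilon>0$ and all balanced weights,*
$$|\mathcal W^C_\epsilon-\mathcal W^{\hat C}_\epsilon|\lesssim\Big(\frac{\kappa^2}d\Big)^{1/4},\qquad\mathrm{KL}(P^C|P^{\hat C})\lesssim\min\Big\{\frac{\kappa^2}{\epsilon^2\sqrt d},\ \frac1\epsilon\Big(\frac{\kappa^2}d\Big)^{1/4}\Big\}.$$
*If $C$ has dimension $k$, then for each $\epsilon\in[0,1]$ a suitable $L$ gives*
$$|\mathcal W^C_\epsilon-\mathcal W^{\hat C}_{\epsilon,L}|\lesssim\min\{\epsilon^{-k/2}d^{-1/4},\ d^{-1/(2k+4)}\}.$$
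*The constants also depend on $c_\tau$, and the last one on $R$.*

In particular, unregularized OT can be estimated consistently for finite-dimensional costs, a case not covered by the non-local results of [1].

### 4.2 Minimax rates

The constants in Thm. 1 are smaller for the $L^4$ norm than for the $L^2$ norm. We now show that $U$ can be estimated in $L^4$ at the rate that USVT achieves in $L^2$, up to a logarithm.

**Theorem 3.** *Let $d\ge2$. There is an estimator $\tilde U$ with entries in $[0,1]$ such that*
$$\sup_{W\in\mathcal G}\ \mathbb E\ \frac1{N^2}\sum_{ij}(\tilde U_{ij}-U_{ij})^4\lesssim\frac{\log^2d}d.$$

*Proof.* The estimators form a finite-dimensional cube. For each $W$, the risk is a continuous convex function on this cube. By the minimax theorem [21], the minimax risk equals the supremum of the Bayes risks over finitely supported priors on $\mathcal G$. Let $W$ be drawn from such a prior.

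Order the pairs $e=(i,j)$ between the two groups. Let $A_e$ be the corresponding edge variable and $A_{<e}$ the list of its predecessors. It suffices to prove the bound for the estimator
$$\mu_e=\mathbb E[U_e\mid A_{<e}].$$
We bound its tail at each level $t\in(0,1]$ by comparing it with an oracle adapted to that level.

*The oracle.* Let $D=\lceil80t^{-2}\log d\rceil$. Raising the diagonal of $W$ to $1$ gives a correlation matrix. Given $W$, and independently of $A$, draw $D$ independent centered Gaussian vectors with this covariance. Let $Z\in\{\pm1\}^{N\times D}$ record their signs. The hyperplane rounding identity [14] states that $\mathbb E[Z_{il}Z_{n+j,l}\mid W]=\frac2\pi\arcsin U_{ij}$. Set
$$V_e=\sin\Big(\frac\pi{2D}\sum_{l=1}^DZ_{il}Z_{n+j,l}\Big),\qquad Y_e=\big(|U_e-V_e|-t/4\big)_+.$$
Hoeffding's inequality gives $\mathbb P(Y_e>0)\le2e^{-Dt^2/80}\le2/d$. Since $Y_e\le2$, we get $\mathbb EY_e^2\le8/d$.

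Let $\mu_e'=\mathbb E[U_e\mid A_{<e},Z]$. As $V_e$ is a function of $Z$,
$$|U_e-\mu_e'|\le|U_e-V_e|+|V_e-\mu'_e|\le t/2+Y_e+\mathbb E[Y_e\mid A_{<e},Z].\tag{11}$$

*Comparison with the oracle.* The variable $A_e$ is Bernoulli with parameter $\rho\mu_e$ given $A_{<e}$, and with parameter $\rho\mu_e'$ given $(A_{<e},Z)$. For $x,y\in[0,\rho]$, the divergence between Bernoulli laws satisfies $\mathrm{kl}(x|y)\ge(x-y)^2/(2\rho)$. The chain rule for mutual information therefore gives
$$ND\log2\ge I\big(Z;(A_e)_e\big)=\sum_e\mathbb E\,\mathrm{kl}(\rho\mu_e'|\rho\mu_e)\ge\frac\rho2\sum_e\mathbb E(\mu_e'-\mu_e)^2.$$
Combining this with (11) and Jensen's inequality,
$$\frac1{N^2}\sum_e\mathbb E\big(|U_e-\mu_e|-t/2\big)_+^2\le3\Big(\frac{2D\log2}d+\frac{16}d\Big)\lesssim\frac{\log d}{dt^2}.$$
By Markov's inequality,
$$\frac1{N^2}\sum_e\mathbb P(|U_e-\mu_e|>t)\lesssim\frac{\log d}{dt^4}.$$

The estimator $\mu$ does not depend on $t$, so we may integrate this bound against $4t^3dt$. The range $t\le d^{-1/4}$ contributes at most $1/d$, by bounding the probabilities by $1$. The range $d^{-1/4}\le t\le1$ contributes $O(\log^2d/d)$. ∎

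Define the minimax risks
$$R_N(\epsilon)=\sup_{\alpha,\beta}\inf_T\sup_{W\in\mathcal G}\mathbb E|T-\mathcal W^C_\epsilon|,\qquad R_N^{\rm KL}(\epsilon)=\sup_{\alpha,\beta}\inf_{\hat P}\sup_{W\in\mathcal G}\mathbb E\,\mathrm{KL}(P^C|\hat P).$$
The first suprema are over balanced weights. The real number $T$ and the probability matrix $\hat P$ may depend on the whole graph.

**Theorem 4.** *For every Lipschitz $f$, every $d\ge2$ and every $\epsilon>0$,*
$$R_N(\epsilon)\lesssim\Big(\frac{\kappa\log^2d}d\Big)^{1/4},\qquad R_N^{\rm KL}(\epsilon)\lesssim\frac1{\epsilon^2}\Big(\frac{\kappa\log^2d}d\Big)^{1/2}.$$
*Conversely, let $f(w)=(1-2w)_+$, so that $\bar c=1$. If $d\ge256\kappa$ and $N$ exceeds an absolute constant, then*
$$R_N(\epsilon)\gtrsim\frac1{\log^3N}\Big(\frac\kappa d\Big)^{1/4},\qquad R_N^{\rm KL}(\epsilon)\gtrsim\min\Big\{1,\ \frac1{\epsilon^2}\Big(\frac\kappa d\Big)^{1/2}\Big\}.$$

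*Proof.* For the upper bounds, use the cost $\hat C=f(\tilde U)$. Apply the $L^4$ bounds in (5) and (6), then (10), Jensen's inequality, Thm. 3 and $\Lambda^2\le\kappa$. The lower bounds are proved in App. A.2. ∎

In the regime of the lower bounds, $1/\epsilon\le\log d$. The two bounds for the plan thus agree up to powers of $\log d$. Those for the value agree up to powers of $\log N$, so they identify the exponent when $d$ grows faster than every such power.

### 4.3 The smallest usable regularization

For small $\epsilon$, the risk has an exact limit at every sparsity level with growing degree. The hypothesis below covers the choice $f(w)=1-w$ made in the experiments of [1].

**Theorem 5.** *Suppose that $f(0)=c_{\max}$ and $f(1)=c_{\min}$. If $d\to\infty$, then uniformly in $\epsilon\ge0$,*
$$R_N(\epsilon)=\tfrac12(\bar c-\epsilon\log d)_++o(1).$$
*In particular, $R_N(\epsilon_N)\to0$ if and only if $\liminf\epsilon_N\log d\ge\bar c$.*

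For comparison, the bound of [1] gives consistency when $\liminf\epsilon_N\log d>8\bar c$, and Cor. 1 gives it when this limit exceeds $2\bar c$.

*Proof.* The lower bound is proved in App. A.3. For the upper bound, let $\epsilon_*=\bar c/\log(d/\log^3d)$. For $\epsilon\ge\epsilon_*$, Thm. 4 gives $R_N(\epsilon)\lesssim(\log d)^{-1/4}$.

For $\epsilon<\epsilon_*$, put $\gamma=\epsilon/\epsilon_*$. Comparing the objectives term by term gives
$$\gamma(\mathcal W^C_{\epsilon_*}-c_{\min})\le\mathcal W^C_\epsilon-c_{\min}\le\mathcal W^C_{\epsilon_*}-c_{\min}\le\bar c.$$
Hence $\mathcal W^C_{\epsilon_*}-\mathcal W^C_\epsilon\in[0,(1-\gamma)\bar c]$. We estimate $\mathcal W^C_{\epsilon_*}$ and subtract $(1-\gamma)\bar c/2$, which has risk at most $(1-\gamma)\bar c/2+o(1)$. Finally, $(1-\gamma)\bar c=\bar c-\epsilon\log d+3\epsilon\log\log d$, and the last term is $o(1)$ uniformly in $\epsilon<\epsilon_*$. ∎

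## 5 Conclusion and outlooks

We have found the optimal constants for the stability of entropic OT under bounded perturbations of the cost. For general positive semidefinite kernels, the exponential dependence on $1/\epsilon$ is part of the statistical problem, whose effective degree is $d\,e^{-\bar c/\epsilon}$. For finite-dimensional costs, a quadratic constraint on the plan removes it.

Two questions remain. The estimator of Thm. 3 solves a convex problem of exponential size, and we do not know whether a polynomial-time method can be consistent for $\bar c<\epsilon\log d<2\bar c$. The logarithmic gaps in Thm. 4 are also open. They matter for the value when the degrees are polylogarithmic in $N$.

## A Additional proofs

### A.1 Proof of Proposition 1

If $C\equiv c_{\max}$ and $\hat C\equiv c$, both sides of (4) equal $c_{\max}-c$.

*Reduction to densities.* Let $C$ have entries in $(c_{\min},c_{\max})$, and take $\hat C=C+tH$ with $t\to0$. The values differ by $t\langle P^C,H\rangle+o(t)$. By duality, any valid $L^2$ and $L^4$ constants in (5) are at least $\|p\|_2$ and $\|p\|_{4/3}$ respectively.

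Next, split every row and column into two copies of half the weight. This leaves the density unchanged. Take the Kronecker product
$$H=G\otimes\Sigma,\qquad\Sigma=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Then $H$ is orthogonal to the additive matrices in $L^2(P^C)$. By (9), the divergence equals $t^2\langle P^C,H^2\rangle/(2\epsilon^2)+o(t^2)$. We use two choices of $G$.

- With $G=\sqrt p$, any constant replacing $\Lambda$ in (6) is at least $\|p\|_2$.
- With $G=e_1e_1^\top$, any constant replacing $\kappa^2$ in (6) is at least $p_{11}$. By Lemma 2, the ratio of the two Hellinger distances in (7) then tends to $(p_{11}/K_{11})^{1/2}$.

By continuity, these lower bounds extend to costs with entries in the closed interval. It remains to exhibit two such costs.

*A circulant cost.* Take uniform weights and a circulant $C$ in which a proportion $\theta$ of the entries equal $c_{\min}$ and the rest equal $c_{\max}$. Then $p=K/\|K\|_1$. Let $\theta\to1/(1+\kappa)$ along rationals. We obtain
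$$\|p\|_2^2=\frac{1-\theta+\theta\kappa^2}{(1-\theta+\theta\kappa)^2}\to\Lambda^2,\qquad\|p\|_{4/3}\ge\frac{\theta^{3/4}\kappa}{1-\theta+\theta\kappa}\to\frac{(1+\kappa)^{1/4}}2\ge\frac{\sqrt\Lambda}2.$$

*A two-point cost.* Take $\alpha=\beta=(s,1-s)$, with cost $c_{\min}$ on the diagonal and $c_{\max}$ off it. Then $p_{11}p_{22}=\kappa^2p_{12}p_{21}$. Let $s\to0$. Since $p\le\kappa^2$, the marginal constraints force $p_{12},p_{21},p_{22}\to1$, so $p_{11}\to\kappa^2$. Also $\|K\|_1\to K_{11}=e^{-c_{\min}/\epsilon}$. Hence $p_{11}/K_{11}$ and $e^{2c_{\max}/\epsilon}\|K\|_1$ have the same limit, as required for (7). ∎

### A.2 Proof of the lower bounds in Theorem 4

We use Le Cam's inequality. For two laws $\mathbb P_0,\mathbb P_1$, an estimator $T$, and points $t_0,t_1$ of a normed space,
$$\mathbb E_0\|T-t_0\|+\mathbb E_1\|T-t_1\|\ge\|t_0-t_1\|\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big).\tag{12}$$

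**Construction.** Let $M=\lfloor\kappa\rfloor$, and let $D$ be the least even integer with $D\ge6\sqrt{d/M}$. Then $D\le8\sqrt{d/M}$ and $MD\le d/2\le n$. Put $s=\lfloor n/(MD)\rfloor$ and $n'=MDs\ge N/4$.

In each group, put uniform weights on $n'$ nodes. The remaining nodes get zero weight and zero rows in $W$. Divide the weighted nodes of each group into $M$ blocks of size $Ds$. Divide each block of the second group further into $D$ classes of size $s$.

Let $0<h\le1/(2\sqrt D)$ and $\theta\in[-1,1]^{n'\times D}$. The $b$-th blocks of the two groups share a copy of $\mathbb R^{1+D}$, and different copies are orthogonal. In its copy, a node $i$ of the first group receives the vector $(1/\sqrt2,\,h\theta_i)$. A node of the second group in class $l$ receives $(1/\sqrt2,\,e_l/2)$.

Let $W$ be the Gram matrix of these vectors. Its entries lie in $[1/4,3/4]$ within a copy and vanish otherwise, so $W\in\mathcal G$. For $j$ in class $l$,
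$$C_{ij}=h(\theta_{il})_-\ \text{ in diagonal blocks},\qquad C_{ij}=1\ \text{ elsewhere}.$$
Note that $1/\sqrt D\gtrsim(\kappa/d)^{1/4}$.

**Lemma 3.** *Fix all coordinates of $\theta$ but one. Draw this coordinate from $\nu_0$ or from $\nu_1$, two laws on $[-1,1]$ whose moments agree up to order $q\ge0$. The two resulting laws of $A$ are within $10^{-q-1}$ in total variation.*

*Proof.* Let $x=\theta_{il}$ be the free coordinate. Each off-diagonal entry of $W$ has the form $w_e+b_ex$. The slope $b_e$ equals $h/2$ for $s$ pairs, is at most $h^2$ in absolute value for fewer than $Ds$ further pairs, and vanishes otherwise. Hence $\sum_eb_e^2\le s/(8D)$.

For $b_e\ne0$, put $j_e=\rho b_e^2/(w_e(1-\rho w_e))$. For these pairs $w_e\in[1/4,3/4]$, so
$$\sum_ej_e\le\frac{16\rho}3\cdot\frac s{8D}\le\frac d{3MD^2}\le\frac1{108}.$$

Let $\mathcal L_x$ be the likelihood ratio with respect to $x=0$. By independence of the edges,
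$$\mathbb E_{x=0}[\mathcal L_y\mathcal L_{y'}]=\prod_e(1+yy'j_e)=\sum_{r\ge0}\sigma_r(yy')^r,\qquad0\le\sigma_r\le108^{-r}.$$
With $\nu=\nu_1-\nu_0$, Cauchy–Schwarz gives
$$4\,\mathrm{TV}^2\le\mathbb E_{x=0}\Big(\int\mathcal L_y\,d\nu(y)\Big)^2=\sum_{r>q}\sigma_r\Big(\int y^rd\nu\Big)^2\le4\sum_{r>q}108^{-r}\le4\cdot100^{-q-1}.\qquad∎$$

**The value.** We use [16, Lemma 1], together with Bernstein's theorem on polynomial approximation of $|x|$. They give an absolute $c_0>0$ with the following property. For each even $q\ge2$ there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$, with equal moments up to order $q$, such that $\int|x|\,d(\nu_1-\nu_0)\ge2c_0/q$.

Take $q=2\lceil\log N\rceil$ and $g=c_0/q$, so that $\int x_-\,d(\nu_1-\nu_0)\ge g$. Set
$$h=\min\{1/(2\sqrt D),\ \epsilon g/4\}.$$
For $\iota\in\{0,1\}$, draw the coordinates of $\theta$ independently from $\nu_\iota$, and let $\mathbb P_\iota$ be the resulting law of $A$. Changing the law of one coordinate at a time, Lemma 3 gives
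$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le N^210^{-q-1}\le1/N.$$

Let $C^0$ be the cost at $\theta=0$. The matrix $e^{-C^0/\epsilon}$ has constant row and column sums, so $P^{C^0}$ is proportional to it. This plan spreads the mass $\pi_0=\kappa/(\kappa+M-1)\ge1/2$ uniformly over the diagonal blocks. The entries of $C-C^0$ lie in $[0,h]$, so (2) and (9) give
$$\Big|\mathcal W^C_\epsilon-\mathcal W^{C^0}_\epsilon-\frac{\pi_0h}{n'D}\sum_{il}(\theta_{il})_-\Big|\le\frac{h^2}{2\epsilon}\le\frac{hg}8.$$

Put $t_\iota=\mathcal W_\epsilon^{C^0}+\pi_0h\int x_-\,d\nu_\iota$. Then $t_1-t_0\ge hg/2$. Bounding the variance of the average above gives $\mathbb E_\iota|\mathcal W^C_\epsilon-t_\iota|\le hg/8+2h/\sqrt N$. By (12), for large $N$,
$$2R_N(\epsilon)\ge\frac{hg}2\Big(1-\frac1N\Big)-\frac{hg}4-\frac{4h}{\sqrt N}\ge\frac{hg}8.$$
Since $\kappa\le d\le N$, we have $\epsilon\ge1/\log N$. Therefore $hg\gtrsim(\kappa/d)^{1/4}/\log^3N$.

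**The plan.** Now set $h=\min\{1/(2\sqrt D),\epsilon\}$. Within each block, pair up the rows and pair up the classes. Call a row pair together with a class pair a *cell*. On each cell, set the four coordinates of $\theta$ equal to $\pm\Sigma$, with independent uniform signs and $\Sigma$ as in App. A.1.

In each row and each column of a diagonal block, half of the entries of $K$ equal $1$ and half equal $e^{-h/\epsilon}$. So $P^C=K/\Gamma$, where $\Gamma=\sum_{ij}K_{ij}$ does not depend on the signs. Since $M\le\kappa$, we have $\Gamma\le2n'^2/M$.

Flipping one sign changes each entry of $P^C$ in that cell by $(1-e^{-h/\epsilon})/\Gamma$. By four applications of Lemma 3 with $q=0$, it changes the law of $A$ by at most $0.4$ in total variation. Apply (12) on each cell, with the entrywise $\ell^1$ norm and conditionally on the other signs. The cells cover $n'^2/M$ entries, so every estimator satisfies
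$$\mathbb E\sum_{ij}|\hat P_{ij}-P^C_{ij}|\ge0.3\cdot\frac{n'^2}M\cdot\frac{1-e^{-h/\epsilon}}\Gamma\gtrsim\frac h\epsilon.$$
By the inequalities of Pinsker and Jensen,
$$R^{\rm KL}_N(\epsilon)\gtrsim h^2/\epsilon^2\gtrsim\min\{1,\ \epsilon^{-2}(\kappa/d)^{1/2}\}.\qquad∎$$

### A.3 Proof of the lower bound in Theorem 5

We first prove an exponential moment bound that is uniform in the number of communities.

**Lemma 4.** *Let $z_1,\dots,z_N$ be independent and uniform on $\{1,\dots,M\}$, with $M\ge2$, and put $\delta_{ij}=1_{z_i=z_j}-1/M$. Let $J$ be symmetric with zero diagonal and $\max_i\sum_j|J_{ij}|\le1/4$. Then $S_J=\sum_{i<j}J_{ij}\delta_{ij}$ satisfies*
$$\log\mathbb Ee^{S_J}\le2\|J\|_F^2/M.$$

*Proof.* The variables $X_j=\sum_{i<j}J_{ij}\delta_{ij}$ are martingale differences with $|X_j|\le1/4$. Let $V=\sum_j\mathbb E[X_j^2\mid z_{<j}]$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{2S_J-4V}\le1$. By Cauchy–Schwarz, $(\mathbb Ee^{S_J})^2\le\mathbb Ee^{4V}$.

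For $i,i'<j$, we have $\mathbb E[\delta_{ij}\delta_{i'j}\mid z_{<j}]=\delta_{ii'}/M$. Let $H$ be the strictly upper triangular part of $J$, and let $J'$ be the off-diagonal part of $(8/M)HH^\top$. Then
$$4V=\frac4M\sum_{i,i'}(HH^\top)_{ii'}\delta_{ii'}\le\frac{2\|J\|_F^2}M+S_{J'}.$$
The absolute row sums of $J'$ are at most $8/(16M)\le1/4$. Also $\|H\|\le1/4$ by Schur's test, so $\|J'\|_F\le\|J\|_F$.

Let $\Phi<\infty$ be the supremum of $\log\mathbb Ee^{S_J}$ over admissible $J$ with $\|J\|_F\le y$. We have shown that $2\Phi\le2y^2/M+\Phi$, which proves the lemma. ∎

We may assume $c_{\min}=0$ and $\epsilon\le\bar c/\log d$. Take uniform weights and fix $\eta\in(0,1/2)$. For a labelling $z\in\{1,\dots,M\}^N$, let
$$W^z_{ij}=\eta+(1-\eta)1_{z_i=z_j},\qquad W^0=\mathbb EW^z,$$
where $M\to\infty$ and the law of $z$ are specified below. Both matrices belong to $\mathcal G$. Between the two groups, $W^0$ equals the constant $w_0=\eta+(1-\eta)/M$. Its OT value is thus $t_0=f(w_0)=f(\eta)+o(1)$.

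Let $\mathbb P_0$ be the law of $A$ under $W^0$, and let $\mathcal L_z$ be the likelihood ratio of $W^z$ with respect to $W^0$. Then
$$\mathbb E_0[\mathcal L_z\mathcal L_{z'}]=\prod\big(1+\lambda\,\delta_{ij}(z)\delta_{ij}(z')\big),\qquad\lambda=\frac{\rho(1-\eta)^2}{w_0(1-\rho w_0)}\le\frac{4\rho}\eta.\tag{13}$$
The product runs over the pairs $i<j$ for which $W^z_{ij}$ is random, and its factors are nonnegative. We construct a mixture $\mathbb P_1$ over labellings such that $\chi^2(\mathbb P_1|\mathbb P_0)\to0$ and every labelling in the mixture has OT value at most $t_1=\epsilon\log d+o(1)$.

**Case $d\le N/\log^3N$.** Let $M=\lceil d\log d\rceil$, take independent uniform labels, and put $\zeta=(\log N)^{-1/4}$. Let $E$ be the event that, in each group, every label occurs between $(1-\zeta)n/M$ and $(1+\zeta)n/M$ times. Since $n/M\gtrsim\log^2N$, Chernoff's bound gives $\mathbb P(E^c)\le4Me^{-\zeta^2n/3M}\to0$. Let $\mathbb P_1$ be the mixture conditioned on $E$.

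For $z'\in E$, set $J_{ij}=\lambda\delta_{ij}(z')$ for $i\ne j$. The absolute row sums of $J$ are at most
$$x=3\lambda N/M\le12d/(\eta M)\to0,$$
and $\|J\|_F^2\le N\lambda x=Mx^2/3$. By (13), the inequality $1+y\le e^y$ and Lemma 4,
$$1+\chi^2(\mathbb P_1|\mathbb P_0)\le e^{x^2}/\mathbb P(E)\to1.$$

For $z\in E$, let $Q_1$ give mass $1/M$ to each label, spread uniformly over the pairs between the groups that share this label. The marginals of $(1-\zeta)Q_1$ are at most $1/n$. We complete it to a coupling $Q=(1-\zeta)Q_1+\zeta Q_2$, where $Q_2$ is the product of the normalized missing marginals. The densities of $Q_1$ and $Q_2$ are at most $M(1-\zeta)^{-2}$ and $\zeta^{-2}$. By convexity,
$$\mathrm{KL}(Q|\alpha\otimes\beta)\le(1-\zeta)\log\frac M{(1-\zeta)^2}+\zeta\log\frac1{\zeta^2}\le\log(4M).$$
The cost vanishes on the support of $Q_1$. So the OT value is at most $\zeta\bar c+\epsilon\log(4M)=\epsilon\log d+o(1)$.

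**Case $d>N/\log^3N$.** Let $M=n$. Label the first group by $1,\dots,n$ and the second by a uniform permutation, and let $\mathbb P_1$ be the resulting mixture. Matching equal labels shows that the OT value is at most $\epsilon\log n=\epsilon\log d+o(1)$.

Only pairs between the groups enter (13). If the matchings given by $z$ and $z'$ share $F$ pairs, the product equals
$$\Big(1+\lambda\big(1-\tfrac1n\big)^2\Big)^F\Big(1-\tfrac{\lambda(n-1)}{n^2}\Big)^{2(n-F)}\Big(1+\tfrac\lambda{n^2}\Big)^{n^2-2n+F}\le y^Fe^{-\lambda+2\lambda/n},$$
where $y=(1+\lambda)e^{2\lambda/n}\ge1$. The variable $F$ is the number of fixed points of a uniform permutation, so
$$\mathbb Ey^F=\sum_{r=0}^n\frac{(y-1)^r}{r!}\le e^{y-1}.$$
Since $\lambda\le4/\eta$, we get $1+\chi^2(\mathbb P_1|\mathbb P_0)\le e^{y-1-\lambda+2\lambda/n}\to1$.

**End of the proof.** In both cases $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$. Suppose that $t_0\ge t_1$. Given an estimator $T$, put $T'=\max(T,t_1)$. Then $|T'-t_0|\le|T-t_0|$, and $|T'-t_1|\le|T-\mathcal W^C_\epsilon|$ for every labelling in the mixture. Applying (12) to $T'$ gives
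$$R_N(\epsilon)\ge\tfrac12\big(f(\eta)-\epsilon\log d\big)-o(1),$$
uniformly in $\epsilon\le\bar c/\log d$. This inequality is trivial if $t_0<t_1$. We conclude by letting $\eta\to0$, so that $f(\eta)\to\bar c$. ∎
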